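# A Second-Moment Proof of the Regret Bound for Incremental Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the logarithmic bound of Cesa-Bianchi, Gentile and Zaniboni (2006) on the H-loss regret of H-RLS, an on-line algorithm that trains a regularized least squares classifier at each node of a taxonomy. We give a short, self-contained proof. Two inner products with one linear equation bound the mean squared error of a node's estimated margin, and Markov's inequality turns this into a bound that telescopes over time. No large deviation inequality and no regret bound for on-line regression is used. The proof preserves the dependence on the taxonomy, the margins and the eigenvalues of the data. It also lowers the leading constant from $16(1+1/e)\approx 21.9$ to $1/\log 2\approx 1.44$, which is best possible.

**Keywords:** hierarchical classification, on-line learning, regularized least squares, regret bound, second moment.

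## 1. Introduction

In hierarchical classification the classes form a forest, and an instance belonging to a class also belongs to all of its ancestors. Cesa-Bianchi et al. (2006) studied an on-line version of this problem, in which the instances are arbitrary and the labels follow a linear noise model. Their main result (Theorem 2 of their paper) compares the H-RLS algorithm with the top-down classifier that knows the model parameters. It bounds the contribution of each node to the regret by a log-determinant, multiplied by the size of the node's subtree and divided by its squared margin.

The original proof treats the bias and the variance of the estimated margin separately. It splits the error event in two, handles one part by the Chernoff-Hoeffding inequality and the other by a counting argument, and solves a constrained maximization problem to sum the exponential tails. Later analyses of the same noise model, developed for selective sampling, either keep the exponential tails (e.g., Cesa-Bianchi et al., 2009; Orabona and Cesa-Bianchi, 2011) or pass through the square-loss regret of on-line regression (Dekel et al., 2012). The second method, applied in expectation, gives the simplest derivation of the theorem that we can assemble from earlier analyses. We compare it with ours at the end of Section 7.

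Our starting point is that the original proof eventually bounds its exponential tails by linear functions, so that a second moment should suffice. This has two consequences:

1. Squared bias and variance need not be estimated separately. Their sum is bounded by a quantity that can be read off from the linear system defining the estimator.
2. The probability that a node errs in a given round is bounded directly by that round's increment of the log-determinant. Summing these increments yields the theorem with the optimal constant.

The algebraic ingredients are known, and we prove each where it is needed. The bound on squared bias plus variance is the linear-kernel case of a decomposition of the Gaussian process posterior variance (Vakili et al., 2021, Proposition 1; see also Kanagawa et al., 2018, Section 3.4). Telescoping determinants is classical (Lai and Wei, 1982; Azoury and Warmuth, 2001), and we use the form common in linear bandits (e.g., Abbasi-Yadkori et al., 2011). The fact that adding the current instance to the matrix does not affect the predicted sign is familiar from the second-order Perceptron (Cesa-Bianchi et al., 2005). The reduction to single nodes adapts that of Cesa-Bianchi et al. (2006). Our contribution is to show that these facts alone give the full theorem.

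Sections 2 to 6 recall the setting, with the one combinatorial lemma in Section 3. Section 7 states and proves the bound, and Section 8 concludes.

## 2. Notation

A *taxonomy* $G$ is a forest on the nodes $1,\dots,N$. We write $\mathrm{PAR}(i)$ for the parent of $i$, $\mathrm{ANC}(i)$ for its proper ancestors, and $\mathrm{SUB}(i)$ for the set consisting of $i$ and its descendants. We set $C_i=|\mathrm{SUB}(i)|$.

A *multilabel* $\boldsymbol v\in\{0,1\}^N$ *respects* $G$ if $v_i\le v_{\mathrm{PAR}(i)}$ at every nonroot node $i$. Node $i$ is *active* for $\boldsymbol v$ if it is a root or $v_{\mathrm{PAR}(i)}=1$. The *truncation* of $\boldsymbol b\in\{0,1\}^N$ is the multilabel with components $b_i\prod_{j\in \mathrm{ANC}(i)}b_j$, which always respects $G$.

The indicator of a predicate $\phi$ is written $\{\phi\}$, and $\log$ is the natural logarithm.

## 3. The H-loss

Given the true multilabel $\boldsymbol v$, say that node $k$ is *charged* to a prediction $\boldsymbol y$ if $y_k\ne v_k$ while $y_j=v_j$ for all $j\in\mathrm{ANC}(k)$. The H-loss $\ell_H(\boldsymbol y,\boldsymbol v)$ is the number of charged nodes. The following lemma compares two top-down predictions through their bits before truncation.

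**Lemma 1** *Let $\boldsymbol v$ respect $G$, and let $\widehat{\boldsymbol y},\boldsymbol y$ be the truncations of $\widehat{\boldsymbol b},\boldsymbol b\in\{0,1\}^N$. Then*

$$
\ell_H(\widehat{\boldsymbol y},\boldsymbol v)-\ell_H(\boldsymbol y,\boldsymbol v)\le\sum_{i\text{ active for }\boldsymbol v}C_i\,\{\widehat b_i\ne b_i\}.
$$

**Proof.** Let $k$ be charged to $\widehat{\boldsymbol y}$ but not to $\boldsymbol y$. It suffices to find an active $i$ with $\widehat b_i\ne b_i$ and $k\in\mathrm{SUB}(i)$. Whether $k$ is charged depends only on the bits along the path from its root to $k$, so $\widehat b_i\ne b_i$ for some $i$ on this path. If $i$ were inactive, its parent $j\in\mathrm{ANC}(k)$ would satisfy $\widehat y_j=v_j=0$. Since $\widehat{\boldsymbol y}$ and $\boldsymbol v$ respect $G$, this would give $\widehat y_k=v_k=0$, a contradiction. □

## 4. The H-RLS algorithm

In round $t=1,\dots,T$ the algorithm receives a unit vector $\boldsymbol x_t\in\mathbb R^d$, predicts a multilabel $\widehat{\boldsymbol y}_t$, and then sees the true multilabel $\boldsymbol V_t$. Let $\mathcal T_i$ be the set of rounds $t$ in which $i$ is active for $\boldsymbol V_t$. Node $i$ learns from these rounds only, using the signed labels $Y_{i,t}=2V_{i,t}-1$:

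$$
A_{i,t}=I+\sum_{s\in\mathcal T_i,\ s<t}\boldsymbol x_s\boldsymbol x_s^\top,
\qquad
\boldsymbol w_{i,t}=\bigl(A_{i,t}+\boldsymbol x_t\boldsymbol x_t^\top\bigr)^{-1}\sum_{s\in\mathcal T_i,\ s<t}Y_{i,s}\,\boldsymbol x_s .
\tag{1}
$$

The prediction $\widehat{\boldsymbol y}_t$ is the truncation of the bits $\widehat b_{i,t}=\{\boldsymbol w_{i,t}^\top\boldsymbol x_t\ge0\}$.

Cesa-Bianchi et al. (2006) display the weights with the labels themselves in place of $Y_{i,s}$. The signed coding is the one their proof uses, since it takes the mean of a label to be the true margin. It is also necessary, as Remark 3 shows.

## 5. The stochastic model for the labels

The instances $\boldsymbol x_1,\dots,\boldsymbol x_T$ are arbitrary and fixed in advance, and each node has a unit parameter vector $\boldsymbol u_i\in\mathbb R^d$. The multilabels $\boldsymbol V_1,\dots,\boldsymbol V_T$ are independent, and each is drawn from the roots downward. In round $t$, an inactive node gets label 0, and an active node $i$ gets label 1 with probability $(1+\boldsymbol u_i^\top\boldsymbol x_t)/2$, using a fresh coin.

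Prescribing the set $\mathcal T_i$ imposes a separate condition on each $\boldsymbol V_t$, so it preserves independence across rounds. Hence

$$
\text{given }\mathcal T_i,\text{ the signs }Y_{i,t}\ (t\in\mathcal T_i)\text{ are independent, with means }\boldsymbol u_i^\top\boldsymbol x_t .
\tag{2}
$$

## 6. The reference classifier and the regret

The reference prediction $\boldsymbol y_t$ is the truncation of the bits $b_{i,t}=\{\boldsymbol u_i^\top\boldsymbol x_t\ge0\}$. The cumulative regret of H-RLS is

$$
R_T=\sum_{t=1}^T\bigl(\mathbb E\,\ell_H(\widehat{\boldsymbol y}_t,\boldsymbol V_t)-\mathbb E\,\ell_H(\boldsymbol y_t,\boldsymbol V_t)\bigr).
$$

## 7. Analysis

The following statement is Theorem 2 of Cesa-Bianchi et al. (2006), with $1/\log 2$ in place of $16(1+1/e)$. As in the original, the bound is vacuous if some margin is zero.

**Theorem 2** *For every taxonomy with $N$ nodes, every $T\ge1$, and all unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_N,\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathbb R^d$, the regret of* H-RLS *satisfies*

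$$
R_T\le\frac1{\log2}\sum_{i=1}^N\frac{C_i}{\Delta_i^2}\;\mathbb E\left[\sum_{j=1}^d\log(1+\lambda_{i,j})\right],
$$

*where $\Delta_i^2=\min_{t\le T}(\boldsymbol u_i^\top\boldsymbol x_t)^2$ and $\lambda_{i,1},\dots,\lambda_{i,d}$ are the eigenvalues of $\sum_{t\in\mathcal T_i}\boldsymbol x_t\boldsymbol x_t^\top$.*

Two remarks precede the proof, which depends on neither.

**Remark 3** No smaller constant is valid in the theorem. Take $N=d=1$, $u_1=-1$ and $x_t=1$ for all $t$. The label is always 0, and the reference classifier never errs. H-RLS predicts 1 in the first round, so for $T=1$ both sides of the bound equal 1. The same example explains the coding in (1). With labels in $\{0,1\}$ the weight would stay at zero and the regret would equal $T$, ruling out any logarithmic bound.

**Remark 4** The eigenvalues at a node sum to $|\mathcal T_i|\le T$, so by concavity the bracketed sum is at most $d\log(1+T/d)$. The extensions to kernels and to node costs noted by Cesa-Bianchi et al. (2006) also carry over. For kernels, apply the theorem in the finite-dimensional span of the instances and the parameters. If a charged node $k$ costs $c_k>0$, the proof of Lemma 1 applies unchanged with $C_i=\sum_{k\in\mathrm{SUB}(i)}c_k$.

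**Proof of Theorem 2.** Let $M_i=\sum_{t\in\mathcal T_i}\{\widehat b_{i,t}\ne b_{i,t}\}$. Lemma 1 gives $R_T\le\sum_iC_i\,\mathbb E M_i$. Since $\det A_{i,T+1}=\prod_j(1+\lambda_{i,j})$, it is enough to prove

$$
\Delta_i^2\;\mathbb E[M_i\mid\mathcal T_i]\le\log_2\det A_{i,T+1}.
\tag{3}
$$

Fix $i$, condition on $\mathcal T_i$ from now on, and drop the index $i$. The matrices $A_t$ are then deterministic.

Fix $t\in\mathcal T$, and let $s$ range over the earlier rounds in $\mathcal T$. Put

$$
\boldsymbol z=A_t^{-1}\boldsymbol x_t,\qquad a=\boldsymbol x_t^\top\boldsymbol z,\qquad m=\sum_s(\boldsymbol x_s^\top\boldsymbol z)\,Y_s .
$$

Here $0\le a\le1$, because $A_t\succeq I$ and $\|\boldsymbol x_t\|=1$. Written out, the equation $\boldsymbol x_t=A_t\boldsymbol z$ is

$$
\boldsymbol x_t=\boldsymbol z+\sum_s(\boldsymbol x_s^\top\boldsymbol z)\,\boldsymbol x_s .
\tag{4}
$$

By (2), its inner product with $\boldsymbol u$ reads $\boldsymbol u^\top\boldsymbol x_t=\boldsymbol u^\top\boldsymbol z+\mathbb E\,m$. Its inner product with $\boldsymbol z$ reads $a=\|\boldsymbol z\|^2+\sum_s(\boldsymbol x_s^\top\boldsymbol z)^2$. Since $\|\boldsymbol u\|=1$ and the $Y_s$ are independent signs,

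$$
\mathbb E\,(m-\boldsymbol u^\top\boldsymbol x_t)^2=(\boldsymbol u^\top\boldsymbol z)^2+\sum_s(\boldsymbol x_s^\top\boldsymbol z)^2\operatorname{Var}Y_s\le a .
\tag{5}
$$

Next, $A_{t+1}=A_t+\boldsymbol x_t\boldsymbol x_t^\top=A_t(I+\boldsymbol z\boldsymbol x_t^\top)$, where $\boldsymbol z\boldsymbol x_t^\top$ has rank one and trace $a$. Therefore

$$
A_{t+1}\boldsymbol z=(1+a)\,\boldsymbol x_t,\qquad\det A_{t+1}=(1+a)\det A_t .
\tag{6}
$$

The first identity and (1) give $\boldsymbol w_t^\top\boldsymbol x_t=m/(1+a)$, so $\widehat b_t=\{m\ge0\}$. If $\widehat b_t\ne b_t$, then 0 lies in the closed interval between $m$ and $\boldsymbol u^\top\boldsymbol x_t$, whence $(m-\boldsymbol u^\top\boldsymbol x_t)^2\ge\Delta^2$. Markov's inequality, (5) and (6) now yield

$$
\Delta^2\,\mathbb P(\widehat b_t\ne b_t)\le a\le\log_2(1+a)=\log_2\det A_{t+1}-\log_2\det A_t .
$$

The middle inequality holds because $\log_2(1+a)$ is concave and equals $a$ at 0 and at 1. Sum over $t\in\mathcal T$. As $A_1=I$ and $A_{t+1}=A_t$ for $t\notin\mathcal T$, the right-hand side telescopes, giving (3). □

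We close this section by comparing the argument with the two routes mentioned in the introduction.

In the proof of Cesa-Bianchi et al. (2006), the role of (5) is played by their Lemmas 7 and 8. The splitting of the error event, the Chernoff-Hoeffding inequality, the count of rounds with large bias, and the Kuhn-Tucker analysis of their Lemma 9 are all replaced by one use of Markov's inequality. Our Lemma 1 corresponds to their inequality (10), which counts disagreements after truncation. We count them before truncation, because a disagreement inherited from an ancestor need not be a sign error at the node itself.

The square-loss route starts from the following theorem of Vovk (2001) and Azoury and Warmuth (2001); see also Cesa-Bianchi and Lugosi (2006, Theorem 11.8). For the weights (1), any vector $\boldsymbol u$ and any labels in $[-1,1]$,

$$
\sum_{t\in\mathcal T}\Bigl((Y_t-\boldsymbol w_t^\top\boldsymbol x_t)^2-(Y_t-\boldsymbol u^\top\boldsymbol x_t)^2\Bigr)\le\|\boldsymbol u\|^2+\log\det A_{T+1}.
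\tag{7}
$$

Under (2), the left-hand side has the same expectation as $\sum_{t\in\mathcal T}(\boldsymbol w_t^\top\boldsymbol x_t-\boldsymbol u^\top\boldsymbol x_t)^2$. The term $\|\boldsymbol u\|^2=1$ can be absorbed, because $\det A_{T+1}\ge2$ unless $\mathcal T$ is empty. Markov's inequality and Lemma 1 then give Theorem 2 with constant $1+1/\log2$.

This derivation leaves its main work inside (7). The usual proof of (7) introduces a second potential,

$$
\Phi_t=\min_{\boldsymbol w}\Bigl(\|\boldsymbol w\|^2+\sum_{s\in\mathcal T,\ s<t}(Y_s-\boldsymbol w^\top\boldsymbol x_s)^2\Bigr).
$$

It evaluates this minimum, uses a rank-one update of the inverse matrix to establish

$$
(Y_t-\boldsymbol w_t^\top\boldsymbol x_t)^2=\Phi_{t+1}-\Phi_t+\frac{a}{1+a}\,Y_t^2-a\,(\boldsymbol w_t^\top\boldsymbol x_t)^2,
$$

and then telescopes both $\Phi_t$ and the log-determinant. Written in full, that route thus shares with ours Lemma 1, Markov's inequality and the determinant computation. The second potential, its increment identity, the conversion from square loss to margin error, and the absorption of $\|\boldsymbol u\|^2$ are all replaced here by the two inner products with (4).

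## 8. Conclusions and open problems

The regret bound for H-RLS follows from a covering observation on the taxonomy and a second moment at each node, and this gives the best constant valid for all horizons.

Our argument uses the assumption of the original theorem that the instances are fixed in advance. If they may depend on past labels, the coefficients in (4) become correlated with the signs $Y_s$, and the computation (5) no longer applies, although (7) still does. We do not know whether the constant $1/\log2$ survives in that larger model. We have also not addressed the question, raised by Cesa-Bianchi et al. (2006), of regret against the Bayes optimal classifier for the H-loss.
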